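# Statistical Limits for Sweeps over Fairness Aware Plug-In Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khurana et al. (2021) bound the regret of a fairness-aware plug-in classifier by the probability mass near a hyperbola, and leave the decay of this mass unspecified. We determine how far their guarantee can be improved over a family of trade-off parameters, with no margin assumption at these hyperbolae. Let $\epsilon_n$ be the estimation rate of the regression functions. We prove that the trade-offs with regret as large as $\epsilon_n^{1+\alpha}$ form a set of Hausdorff dimension at most $\min\{\alpha/(1-\alpha),2\alpha\}$. When the feature dimension exceeds the smoothness, every learner has one distribution that reaches this dimension for all $\alpha\in(0,1]$. When it exceeds twice the smoothness, we also characterise the finite-sample minimax regret of a parameter sweep by a Kakeya maximal function. Both results hold under differential privacy for the sensitive attribute.

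## 1. Introduction and Related Work

The plug-in algorithm of Menon & Williamson (2018) estimates two regression functions once and then yields a classifier for every choice of trade-off and cost parameters. Khurana, Ravichandran, Jain & Edakunni (2021) prove that it is consistent, give a private version, and evaluate that version by sweeping a grid of parameters. Their finite-sample bounds (Theorems 3.5 and D.11 there) are governed by the mass near a hyperbola in the plane of the two regression functions. They point out that this mass is hard to access.

The usual remedy is to fix one decision boundary and assume a margin exponent $\alpha$ there. The optimal rate is then $\epsilon_n^{1+\alpha}$, both classically (Audibert & Tsybakov, 2007) and with private labels (Zhao et al., 2025). The minimax results for fairness constraints, due to Zeng et al. (2024) and Hou & Zhang (2024), also assume a margin exponent. Xue & Yu (2026) give private guarantees at a fixed disparity level. These results do not say how many trade-offs can be hard for the same distribution, which is what determines the quality of a sweep.

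We answer this question for Equality of Opportunity (EO) when the sensitive attribute is unavailable at test time. We ***determine the exact Hausdorff dimension of the set of slow trade-offs***. We also ***give matching finite-sample upper and lower bounds for sweeps***. Sweeping only the fairness multiplier costs $\epsilon_n^2\log(1/\epsilon_n)$, a parabolic path costs $\epsilon_n^{3/2}$, and a regular grid of $1/\epsilon_n$ points costs $\epsilon_n^{7/4}$. Finally, ***one private release attains these limits***, while the lower bounds allow retraining with a fresh privacy budget at every trade-off.

Several ingredients are known. Averaging cost-sensitive regret over all costs gives squared error (Schervish, 1989), which explains the rate $\epsilon_n^2$ of a full sweep. Our strip estimates follow Kaufman (1968) and Córdoba (1977). Their exponents are cases of the incidence bounds of Fu & Ren (2021), who also give extremal configurations at a single scale. Our embedding adapts the flat maps of Whitney (1935) and Kaufman (1979). Placing hard instances at infinitely many scales is a standard route to individual lower bounds (Antos et al., 2000).

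## 2. Background and Notation

The sample $S=\{(x_i,y_i,\bar y_i)\}_{i=1}^n$ consists of i.i.d. copies of $(X,Y,\bar Y)\sim\mathbb P$. The label $Y$ and the sensitive attribute $\bar Y$ lie in $\{-1,1\}$. Put
$$\pi=\mathbb P(Y=1),\quad \eta(x)=\mathbb P(Y=1\mid X=x),\quad \bar\eta(x)=\mathbb P(\bar Y=1\mid X=x,Y=1).$$
Let $\mathcal D$ be the law of $(X,Y)$, and $\bar{\mathcal D}$ the law of $(X,\bar Y)$ given $Y=1$.

**Definition 2.1** *The cost-sensitive risk of a classifier $f$ is*
$$CS(f;\mathcal D,c)=c\,\mathbb P(f(X)=1,Y=-1)+(1-c)\,\mathbb P(f(X)=-1,Y=1).$$
*For a trade-off $\theta=(\lambda,c,\bar c)$, the fairness-aware risk is $R_\theta(f)=CS(f;\mathcal D,c)-\lambda\, CS(f;\bar{\mathcal D},\bar c)$.*

Conditioning on $X$ shows that $R_\theta(f)$ is a constant minus $\mathbb E[s_\theta(X)\mathbb I\{f(X)=1\}]$, where, for $\lambda\ne0$,
$$s_\theta=\Big\{1-\frac\lambda\pi(\bar\eta-\bar c)\Big\}\eta-c=\frac{\lambda\eta}{\pi}\big(T_\theta(\eta)-\bar\eta\big),\qquad T_\theta(u)=\bar c+\frac\pi\lambda\Big(1-\frac cu\Big).\tag{1}$$
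So $f^*_\theta=\operatorname{sign}s_\theta$ is Bayes optimal (Menon & Williamson, 2018), and
$$R_\theta(f)-R_\theta(f^*_\theta)=\mathbb E_X\big[|s_\theta|\,\mathbb I\{f\ne f^*_\theta\}\big].\tag{2}$$
The graph of $T_\theta$ is the hyperbola of Khurana et al. We write the mass near it as
$$M_\theta(t)=\mathbb P_X\big(|T_\theta(\eta)-\bar\eta|\le t\big).$$

> **Algorithm 1** Plug-in approach, EO setting
>
> **Input:** Sample $S$
>
> **Estimate:** $\pi$, $\eta$ and $\bar\eta$, using the estimators of section D.1
>
> **Compute:** $\hat s_\theta$, by substituting the estimates into the first expression in (1)
>
> **Return:** $\hat f_\theta=\operatorname{sign}\hat s_\theta$ for every $\theta$

## 3. Theory

Fix a dimension $d$, a smoothness $\beta>0$, a number $\tau\in(0,1/10]$ and a base rate $\pi\in(\tau,1-\tau)$. Put $J=[\tau,1-\tau]$. Trade-offs range over $\Theta=\{\tau\le|\lambda|\le1/\tau\}\times(0,1)^2$. Balls $B(x,\rho)$ are closed and taken in the sup norm.

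Let $L$ be a constant that is sufficiently large in terms of $(d,\beta,\tau,\pi)$. The class $\mathcal P$ consists of the distributions satisfying the following assumptions.

**Assumption 1** *$\mathbb P_X$ has compact support $\chi\subset[0,1]^d$ and a density between $1/L$ and $L$ on $\chi$. Also $\mathbb P_X(B(x,\rho))\ge\rho^d/L$ for $x\in\chi$ and $\rho\le1$.*

**Assumption 2** *$\eta$ and $\bar\eta$ extend to functions on $\mathbb R^d$ whose Hölder norms of order $\beta$ are at most $L$.*

Here the Hölder norm bounds the derivatives of order at most $\lceil\beta\rceil-1$, and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of the highest ones.

**Assumption 3** *$\eta(X)$ lies in $J$, has mean $\pi$, and has a density bounded by $L$.*

*Remark: Assumptions 1 and 2 give the strong density setting of Audibert & Tsybakov (2007). Assumption 3 gives the fairness-unaware problem margin exponent one at every cost, so any rate slower than $\epsilon_n^2$ below is due to the fairness term. Assumptions 1 and 3 imply the density assumption of Khurana et al.*

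A *learner* is any randomised procedure that maps $S$ to classifiers $(\hat f_\theta)_{\theta\in\Theta}$, jointly measurably. It may be retrained for each $\theta$. We write $r_n(\theta)$ for the expectation of the regret (2) of $\hat f_\theta$. In this section
$$\epsilon_n=n^{-\beta/(2\beta+d)}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $(d,\beta,\tau,\pi,L)$.

The classical comparison argument already improves the bound of Khurana et al. by a factor $\epsilon_n$.

**Lemma 3.1** *For $\mathbb P\in\mathcal P$ and $\theta\in\Theta$, Algorithm 1 satisfies*
$$r_n(\theta)\lesssim\epsilon_n\sum_{j\ge0}8^{-j}M_\theta(2^j\epsilon_n).$$

### 3.1 Asymptotic Analysis

In this subsection we fix $\bar c=1/2$ and regard $\theta=(\lambda,c)$ as a point of the plane.

**Definition 3.2** *Given a learner, a distribution and $\alpha\in(0,1]$, the slow set $E_\alpha$ consists of those $\theta$ such that, for every $\delta>0$, we have $r_n(\theta)\ge\epsilon_n^{1+\alpha+\delta}$ for infinitely many $n$.*

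**Theorem 3.3** *Let*
$$D(\alpha)=\begin{cases}\alpha/(1-\alpha),&0<\alpha\le1/2,\\ 2\alpha,&1/2\le\alpha\le1.\end{cases}$$

*(i) For every $\mathbb P\in\mathcal P$, Algorithm 1 has $r_n(\theta)=O(\epsilon_n^2)$ for almost every $\theta$, and $\dim_H E_\alpha\le D(\alpha)$ for all $\alpha$.*

*(ii) If $d>\beta$, then for every learner there is one $\mathbb P\in\mathcal P$ with $\dim_H E_\alpha\ge D(\alpha)$ for all $\alpha$.*

*Proof sketch:* In suitable coordinates, the trade-offs whose hyperbolae pass near a given point form a strip. Assumption 3 spreads out the directions of these strips, which limits their overlap and gives (i). For (ii), we make $(\eta,\bar\eta)$ follow short arcs of many hyperbolae at infinitely many scales. We then add undetectable perturbations along the arcs. Section B contains the complete proof.

*Remark: Part (ii) is false when $d<\beta$, as shown in section B.3.*

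### 3.2 Non-Asymptotic Analysis

**Definition 3.4** *A sweep is a probability measure $\nu$ on $\Theta$. Its minimax regret is*
$$\mathfrak M_n(\nu)=\inf_{\text{learners}}\ \sup_{\mathbb P\in\mathcal P}\int r_n(\theta)\,d\nu(\theta).$$
*With $V_t(u,v)=\{\theta:|T_\theta(u)-v|\le t\}$, define*
$$K_\nu(t)=\int_J\sup_{v\in\mathbb R}\nu(V_t(u,v))\,du,\qquad K^J_\nu(t)=\int_J\sup_{v\in J}\nu(V_t(u,v))\,du.$$

In the coordinates $(a,b)=(\bar c+\pi/\lambda,\ \pi c/\lambda)$ we have $T_\theta(u)=a-b/u$. So $V_t(u,v)$ is a strip whose direction is set by $u$. The integrand of $K_\nu$ is the mass of the heaviest strip in that direction, which is the Kakeya maximal function up to normalisation.

**Theorem 3.5** *Let $\epsilon_n\le\tau/8$. For every sweep $\nu$ and every $\mathbb P\in\mathcal P$, Algorithm 1 has $\int r_n\,d\nu\lesssim\epsilon_nK_\nu(\epsilon_n)$. If $d>2\beta$, then*
$$\epsilon_nK^J_\nu(\epsilon_n)\lesssim\mathfrak M_n(\nu)\lesssim\epsilon_nK_\nu(\epsilon_n).$$
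*In particular, $\mathfrak M_n(\nu)\asymp\epsilon_nK_\nu(\epsilon_n)$ whenever $T_\theta(J)\subset J$ for $\nu$-almost every $\theta$. The constants do not depend on $\nu$.*

*Proof sketch:* The upper bound integrates Lemma 3.1. For the lower bound we choose a heaviest strip in every direction. The choices may vary wildly with the direction. A space-filling curve nevertheless turns them into smooth regression functions. Section C contains the complete proof.

The two bounds also match for the following sweeps, although their hyperbolae may leave $J$.

**Corollary 3.6** *Let $d>2\beta$ and $\bar c=1/2$, and let $\epsilon_n$ be below a small constant. Put $\Theta_0=[1,2]\times[1/4,3/4]$.*

| Sweep over $(\lambda,c)$ | Order of $\mathfrak M_n(\nu)$ |
|---|---|
| (a) The single point $(1,1/2)$ | $\epsilon_n$ |
| (b) $\lambda$ uniform on $[1,2]$, $c=1/2$ | $\epsilon_n^2\log(1/\epsilon_n)$ |
| (c) $\lambda$ uniform on $[1,2]$, $c=1/2+(\lambda-3/2)^2$ | $\epsilon_n^{3/2}$ |
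| (d) Uniform on $\Theta_0$ | $\epsilon_n^2$ |
| (e) Uniform on the grid $\Theta_0\cap m^{-1}\mathbb Z^2$, $m\ge4$ | $\epsilon_n/m^2+\epsilon_n^{3/2}/\sqrt m+\epsilon_n^2$ |

The middle term in (e) comes from the arithmetic structure of the grid. A grid of about $1/\epsilon_n$ points has minimax regret of order $\epsilon_n^{7/4}$. The same number of random points has minimax regret $O(\epsilon_n^2\log(1/\epsilon_n))$ with high probability, even if the distribution is chosen after the points (section C.2).

*Remark: Both lower bounds hold even if the learner is told the law of $(X,Y)$.*

## 4. Fairness under Differential Privacy

An output is *$\epsilon_p$-private* if changing one $\bar y_i$ changes the probability of any output event by a factor of at most $e^{\epsilon_p}$ (Jagielski et al., 2019). We use the following instance of the DP Plug-in protocol of Khurana et al.

> **Algorithm 2** DP plug-in approach, EO setting
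>
> **Input:** Sample $S$, privacy parameter $\epsilon_p$
>
> **Estimate:** $\pi$ and $\eta$ from $\{(x_i,y_i)\}_{i=1}^n$
>
> **Privatise:** The local moments defining the estimate of $\bar\eta$, by Laplace noise (section D.1)
>
> **Return:** $\hat f_\theta=\operatorname{sign}\hat s_\theta$ for every $\theta$

**Theorem 4.1** *Let $\epsilon_p\in(0,\infty]$ and redefine*
$$\epsilon_n=\max\big\{n^{-\beta/(2\beta+d)},\ (n\epsilon_p)^{-\beta/(\beta+d)}\big\}.\tag{3}$$
*The entire output of Algorithm 2 is $\epsilon_p$-private, and it satisfies all the upper bounds of Section 3. All the lower bounds of Section 3 hold for learners in which each $\hat f_\theta$ separately is $\epsilon_p$-private. In Theorem 3.3 the value $\epsilon_p$ is fixed. In the other statements it may depend on $n$.*

The supplement proves everything with (3). The choice $\epsilon_p=\infty$ gives Section 3.

## 5. Conclusion and Future Work

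We determined (1) how large the set of slow trade-offs can be and (2) how the geometry of a sweep sets its minimax regret. The plug-in algorithm attains both limits, with or without privacy.

We have not determined the dimension in Theorem 3.3 for $d\le\beta$, or the sweep regret for $d\le2\beta$. Our hard distributions live on a Cantor set of positive volume, and requiring the support to be a cube might change the answers for $\beta>1$. Non-binary sensitive attributes lead to incidence problems in higher dimensions, which we leave open.

## References

- Acharya, J., Sun, Z., Zhang, H. Differentially private Assouad, Fano, and Le Cam. *ALT*, 2021.
- Antos, A., Györfi, L., Kohler, M. Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference*, 2000.
- Audibert, J.-Y., Tsybakov, A. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.
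- Boucheron, S., Bousquet, O., Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- Córdoba, A. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.*, 1977.
- Fu, Y., Ren, K. Incidence estimates for α-dimensional tubes and β-dimensional balls in ℝ². arXiv:2111.05093, 2021.
- Hou, X., Zhang, L. Finite-sample and distribution-free fair classification. arXiv:2410.16477, 2024.
- Jagielski, M., et al. Differentially private fair learning. *ICML*, 2019.
- Kaufman, R. On Hausdorff dimension of projections. *Mathematika*, 1968.
- Kaufman, R. A singular map of a cube onto a square. *J. Differential Geom.*, 1979.
- Khurana, D., Ravichandran, S., Jain, S., Edakunni, N. U. Statistical guarantees for fairness aware plug-in algorithms. arXiv:2107.12783, 2021.
- Mattila, P. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge, 1995.
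- Menon, A. K., Williamson, R. C. The cost of fairness in binary classification. *FAT\**, 2018.
- Schervish, M. A general method for comparing probability assessors. *Ann. Statist.*, 1989.
- Stein, E. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.
- Whitney, H. A function not constant on a connected set of critical points. *Duke Math. J.*, 1935.
- Xue, G., Yu, Y. Federated fairness-aware classification under differential privacy. arXiv:2603.24392, 2026.
- Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.
- Zeng, X., Cheng, G., Dobriban, E. Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216, 2024.
- Zhao, P., Ma, C., Shen, L., Wang, S., Fan, R. On theoretical limits of learning with label differential privacy. arXiv:2502.14309, 2025.

---

# Supplement

## A. Background

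The value of $\epsilon_n$ enters through an estimation bound (Lemma D.1) and a testing bound (Lemma D.2). The constants in our constructions do not depend on $L$, so $L$ can be chosen last.

### A.1 Proof of Lemma 3.1

The claim is trivial if $\epsilon_n>1$, so assume $\epsilon_n\le1$. Put $g=|T_\theta(\eta)-\bar\eta|$, so that $|s_\theta|\asymp g$. Lemma D.1 gives $\mathbb E|\hat s_\theta(x)-s_\theta(x)|^4\lesssim\epsilon_n^4$ on $\chi$. By (2) and Markov's inequality,
$$r_n(\theta)\lesssim\mathbb E_X\min\{g,\ \epsilon_n^4/g^3\}.$$
Splitting into $\{g\le\epsilon_n\}$ and the sets $\{2^{j-1}\epsilon_n<g\le2^j\epsilon_n\}$ proves the lemma. ∎

We record two facts about strips. Fubini's theorem and Assumption 3 give the first inequality below, and subdividing an interval gives the second:
$$\int M_\theta(t)\,d\nu(\theta)=\mathbb E_X\,\nu(V_t(\eta,\bar\eta))\le LK_\nu(t),\qquad K_\nu(2^jt)\le2^jK_\nu(t).\tag{4}$$

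Also, either supremum in Definition 3.4 is attained within a factor 2 by a Borel function $v(u)$. Indeed, $T_\theta$ is uniformly bounded on $J$. So every strip is covered by two strips whose values $v$ lie on a fixed finite grid, which we take inside $J$ in the case of $K^J_\nu$.

### A.2 From curves to distributions

Fix an increasing bi-Lipschitz bijection $\psi:[0,1]\to J$ with $\int\psi=\pi$. A piecewise linear one exists. Throughout, $\xi$ is uniform on $[0,1]$.

For $\sigma\ge1$, call $\Gamma:[0,1]\to J^2$ a *$\sigma$-curve* if

- $\|\Gamma(t)-\Gamma(t')\|\lesssim|t-t'|^{1/\sigma}$, and
- the first coordinate of $\Gamma(\xi)$ has the law of $\psi(\xi)$.

**Lemma A.1** *Fix $1\le\sigma<d/\beta$. There are a compact set $\chi$, whose uniform law satisfies Assumption 1, and a map $z:\chi\to[0,1]$, such that $z(X)$ is uniform and*
$$|z(x)-z(x')|\lesssim\|x-x'\|^{\sigma\beta}.\tag{5}$$
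*For every $\sigma$-curve $\Gamma$, the pair $(\eta,\bar\eta_0)=\Gamma\circ z$ satisfies Assumptions 2 and 3, and*
$$\|\Gamma(z(x))-\Gamma(z(x'))\|\lesssim\|x-x'\|^\beta\quad\text{on }\chi.\tag{6}$$

*Proof.* Put $\gamma=d/(\sigma\beta)>1$ and start from $[0,1]$. At step $j\ge1$, remove an open middle interval of length $\kappa_02^{-\gamma j}$ from each of the $2^{j-1}$ remaining intervals. Choose $\kappa_0$ so that the total length removed is $1/2$. Let $\chi$ be the $d$-th power of the limit set.

The uniform law on $\chi$ has density $2^d$. After step $j$ there are $2^{jd}$ cubes, each of side at most $2^{-j}$ and mass $2^{-jd}$. Hence $\mathbb P_X(B(x,\rho))\ge(\rho/2)^d$ for $x\in\chi$ and $\rho\le1$.

Number the children of each cube $0,\dots,2^d-1$. Let $e_j(x)$ be the number of the step-$j$ cube containing $x$, and put $z(x)=\sum_je_j(x)2^{-jd}$. The digits $e_j(X)$ are independent and uniform, so $z(X)$ is uniform. If $x$ and $x'$ first separate at step $j$, then $\|x-x'\|\ge\kappa_02^{-\gamma j}$ and $|z(x)-z(x')|\le2^{-(j-1)d}$. This proves (5), and (6) follows.

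We use the Whitney extension theorem (Stein, 1970, Chapter VI, Theorem 4), with all derivatives of positive order prescribed to be zero. It says that a function $g$ on a closed set with $|g|\le C$ and $|g(x)-g(x')|\le C\|x-x'\|^\beta$ extends to $\mathbb R^d$ with Hölder norm of order $\beta$ at most $C_{d,\beta}C$. So (6) gives Assumption 2. Assumption 3 holds because $\eta(X)$ has the law of $\psi(\xi)$. ∎

### A.3 Perturbations

In the setting of Lemma A.1, put $g_\theta=T_\theta(\eta)-\bar\eta_0$. Let $\epsilon=\epsilon_n\le\tau/8$ and $h=\kappa\epsilon^{1/\beta}$. Choose the constant $\kappa$ small enough for Lemma D.2, and small enough that (6) gives
$$|g_\theta(x)-g_\theta(x')|\le\epsilon\quad\text{for all }\theta\text{ and all }x,x'\in\chi\text{ with }\|x-x'\|\le4h.\tag{7}$$

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals 1 on $B(0,1)$ and is supported in the interior of $B(0,2)$. Given a Borel set $A\subset\chi$, let $\mathcal N$ be a maximal subset of $A$ with pairwise distances greater than $4h$. For signs $\omega\in\{-1,1\}^{\mathcal N}$, define
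$$\bar\eta_\omega(x)=\bar\eta_0(x)+4\epsilon\sum_{a\in\mathcal N}\omega_a\,\varphi\Big(\frac{x-a}h\Big).\tag{8}$$

Let $\mathbb P_\omega$ have regression functions $(\eta,\bar\eta_\omega)$, with $\bar Y$ a fair coin when $Y=-1$. The bumps have disjoint supports, and each has Hölder norm $\lesssim\epsilon h^{-\beta}\lesssim1$. Hence $\mathbb P_\omega\in\mathcal P$.

**Lemma A.2** *For every $\theta$ and every $\epsilon_p$-private $\hat f_\theta$, there is $Z(\omega)\in[0,1]$, with mean at least $1/4$ over uniform signs, such that under $\mathbb P_\omega$*
$$r_n(\theta)\gtrsim\epsilon\,\mathbb P_X\big(x\in A:|g_\theta(x)|\le\epsilon\big)\,Z(\omega).$$
*This remains true if $\bar\eta_\omega$ is changed outside the balls $B(a,2h)$ in a way that does not depend on $\omega$.*

*Proof.* Let $\mathcal N_\theta=\{a\in\mathcal N:|g_\theta(a)|\le2\epsilon\}$. By maximality and (7), the balls $B(a,4h)$ with $a\in\mathcal N_\theta$ cover $\{x\in A:|g_\theta|\le\epsilon\}$. So that set has mass $\lesssim|\mathcal N_\theta|h^d$. If $\mathcal N_\theta$ is empty, take $Z=1$.

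For $a\in\mathcal N_\theta$ we have $|g_\theta|\le3\epsilon$ on $B(a,h)\cap\chi$. On this set, therefore, $|s_\theta|\gtrsim\epsilon$ and $f^*_\theta=-\omega_a\operatorname{sign}\lambda$. Let $e_a(\omega)$ be the probability that $\hat f_\theta$ misses this value at an independent point drawn from $\mathbb P_X(\cdot\mid B(a,h))$. By (2),
$$r_n(\theta)\gtrsim\epsilon h^d\sum_{a\in\mathcal N_\theta}e_a(\omega).$$
If $\omega'$ differs from $\omega$ only at $a$, Lemma D.2 gives $e_a(\omega)+e_a(\omega')\ge1/2$. Take $Z$ to be the average of $e_a$ over $\mathcal N_\theta$. ∎

## B. Asymptotic Analysis

Throughout this section $\bar c=1/2$. The map $(\lambda,c)\mapsto(a,b)$ of section 3.2 is then bi-Lipschitz.

### B.1 Proof of Theorem 3.3(i)

**Lemma B.1** *Let $t\in(0,2)$ with $t\ne1$. Suppose that $\nu$ gives mass $O(\rho^t)$ to every ball of radius $\rho$. Then, as $\epsilon\to0$,*
$$K_\nu(\epsilon)=O\big(\epsilon^{t/(1+t)}\big)\ \text{ if }t<1,\qquad K_\nu(\epsilon)=O\big(\epsilon^{t/2}\sqrt{\log(1/\epsilon)}\big)\ \text{ if }t>1.$$

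*Proof.* Work in the coordinates $(a,b)$. Suppose first that $t<1$, and put
$$F(u)=(\nu\otimes\nu)\big\{\|\theta-\theta'\|>\rho,\ |T_\theta(u)-T_{\theta'}(u)|\le2\epsilon\big\}.$$
Splitting the pairs in a strip $V=V_\epsilon(u,v)$ by distance gives $\nu(V)^2\le O(\rho^t)\nu(V)+F(u)$. Hence $\nu(V)\le O(\rho^t)+\sqrt{F(u)}$.

For a pair with difference $(\Delta a,\Delta b)$, the set $\{u\in J:|\Delta a-\Delta b/u|\le2\epsilon\}$ has length $O(\epsilon/\|\theta-\theta'\|)$. Indeed, if it is nonempty, then either $\|\theta-\theta'\|\lesssim\epsilon$ or $|\Delta b|\gtrsim\|\theta-\theta'\|$. Summing over dyadic distances gives $\int_JF=O(\epsilon\rho^{t-1})$. By Cauchy–Schwarz,
$$K_\nu(\epsilon)=O\big(\rho^t+\sqrt{\epsilon\rho^{t-1}}\big).$$
Take $\rho=\epsilon^{1/(1+t)}$.

Now let $t>1$, and choose $v(u)$ as in section A.1. Spread the $\nu$-mass of each square of an $\epsilon$-grid uniformly over that square. The resulting density $\nu_\epsilon$ satisfies $\|\nu_\epsilon\|_2^2\le\|\nu_\epsilon\|_\infty=O(\epsilon^{t-2})$.

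Let $W_u$ be the union of the squares meeting $V_\epsilon(u,v(u))$. It lies in a bounded part of a strip of width $O(\epsilon)$, so $W_u\cap W_{u'}$ has area $O(\epsilon^2/(\epsilon+|u-u'|))$. Therefore
$$K_\nu(\epsilon)\le2\,\|\nu_\epsilon\|_2\,\Big\|\int_J\mathbb I_{W_u}\,du\Big\|_2=O\big(\epsilon^{(t-2)/2}\cdot\epsilon\sqrt{\log(1/\epsilon)}\big).\qquad∎$$

We now prove (i). For fixed $\lambda$, write $s_\theta=\gamma_\lambda-c$, where $\gamma_\lambda$ does not depend on $c$. The distribution function of $\gamma_\lambda(X)$ is differentiable at almost every $c$. At such $c$ we have $M_\theta(\rho)=O(\rho)$, and Lemma 3.1 gives $r_n(\theta)=O(\epsilon_n^2)$.

Suppose that $\dim_HE_\alpha>t>D(\alpha)$ with $t\ne1$. Since $E_\alpha$ is Borel, Frostman's lemma (Mattila, 1995, Theorem 8.8) gives a probability measure $\nu$ on $E_\alpha$ satisfying the hypothesis of Lemma B.1. The exponent of $\epsilon$ in that lemma is $D^{-1}(t)>\alpha$.

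Choose $\alpha'\in(\alpha,D^{-1}(t))$. By (4),
$$\int\sum_{j\ge0}2^{j\alpha'}M_\theta(2^{-j})\,d\nu(\theta)<\infty.$$
So $M_\theta(\rho)=O(\rho^{\alpha'})$ for $\nu$-almost every $\theta$. For these $\theta$, Lemma 3.1 gives $r_n(\theta)=O(\epsilon_n^{1+\alpha'})$, which contradicts $\theta\in E_\alpha$. ∎

### B.2 Proof of Theorem 3.3(ii)

Put $\sigma=(1+d/\beta)/2$, so that $1<\sigma<d/\beta$. Let $(\alpha_\ell)_{\ell\ge1}$ list every rational in $(0,1)$ infinitely often. Starting from $k_0=1$, choose integers $k_\ell$ such that $p_\ell=\alpha_\ell k_\ell$ is an even integer and
$$p_\ell\ge2\ell k_{\ell-1},\qquad(\sigma-1)p_\ell\ge\ell+C_1,\tag{9}$$
where $C_1$ is a large constant. We call $\ell$ a *stage*, and drop the subscript when the stage is fixed.

**The trade-offs.** Use binary digits to write
$$\lambda=1+\sum_{j\ge1}\lambda_j2^{-j},\qquad c=\psi\Big(\sum_{j\ge1}c_j2^{-j}\Big).$$
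Say that $\theta$ *passes* a stage if
$$\begin{aligned}c_j&=0&&\text{for }p<j\le k,\\ \lambda_j&=c_{p+1-j}&&\text{for }j\le\min\{p,k-p\},\\ \lambda_j&=0&&\text{for }p<j\le k-p.\end{aligned}\tag{10}$$

**Lemma B.2** *For each rational $\alpha\in(0,1)$ there is a probability measure $\nu_\alpha$ on the trade-offs that pass all stages with $\alpha_\ell=\alpha$. Every Borel set of positive $\nu_\alpha$-measure has dimension at least $D(\alpha)$.*

*Proof.* Read each equation in (10) as determining its digit of largest index. The determined digits are distinct and have indices in $(p/2,k]$. By (9), these ranges are disjoint for different stages. Define $\nu_\alpha$ by imposing the stages with $\alpha_\ell=\alpha$ and taking all other digits independent and fair.

Let $N(r)$ count the digits of index at most $r$ that one such stage determines. We claim that $N(r)\le(2-D(\alpha))r$. It suffices to consider $p/2\le r\le k$.

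- Suppose $\alpha\le1/2$. Then $2r-N(r)$ equals $p$ for $r\le k-p$, and equals $p+r-(k-p)$ for $r\ge k-p$. Since $D(\alpha)=p/(k-p)\le1$, both are at least $D(\alpha)r$.
- Suppose $\alpha>1/2$. For $r\le p$, only equations in the second line of (10) with $p+1-r\le j\le k-p$ can count. For $r\ge p$ we have $N(r)=(k-p)+(r-p)$. In both cases $N(r)\le\max\{0,r+k-2p\}\le(2-2p/k)r$.

This proves the claim. Given a large $r$, let $\ell$ be the last imposed stage with $p_\ell/2<r$. Earlier stages determine at most $2k_{\ell-1}\le2r/\ell=o(r)$ digits. So any prescribed values of the first $r$ digits of both coordinates have probability at most $2^{-D(\alpha)r+o(r)}$.

A ball of radius $2^{-r}$ meets $O(1)$ such cylinders. Hence, for every $t<D(\alpha)$, balls of radius $\rho$ have $\nu_\alpha$-mass $O(\rho^t)$. The mass distribution principle finishes the proof. ∎

**The curve.** For $0\le i<2^p$, let $\operatorname{rev}(i)$ be obtained by reversing the $p$ binary digits of $i$. Put
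$$\theta^{(i)}=(\lambda^{(i)},c^{(i)})=\big(1+\operatorname{rev}(i)2^{-p},\ \psi(i2^{-p})\big),\qquad t_\ell=2^{-\ell-1-p_\ell}.$$

Let $G$ be the quantile function of the probability measure
$$\tfrac12\mathrm{Leb}_{[0,1]}+\sum_\ell\sum_{0\le i<2^{p_\ell}}t_\ell\,\delta_{i2^{-p_\ell}}.$$
This measure dominates $\frac12\mathrm{Leb}$, so $G$ is 2-Lipschitz. There are intervals $I_{\ell,i}$ of length $t_\ell$, with disjoint interiors, on which $G=i2^{-p_\ell}$.

Outside these intervals set $\Gamma=(\psi\circ G,1/2)$. On $I_{\ell,i}$ set
$$\Gamma=\big(\psi(y),\,T_{\theta^{(i)}}(\psi(y))\big),$$
where $y$ moves at constant speed from $i2^{-p}$ to $(i+1)2^{-p}$ and back.

We check that $\Gamma$ is a $\sigma$-curve. Since $T_{\theta^{(i)}}(c^{(i)})=1/2$, the difference $\Gamma-(\psi\circ G,1/2)$ vanishes at both ends of $I_{\ell,i}$. On that interval it has size $\lesssim2^{-p}$, so $\Gamma$ stays in $J^2$ for large $C_1$. Its Lipschitz constant there is $\lesssim2^{-p}/t_\ell$, so its $1/\sigma$-Hölder constant is $\lesssim2^{-p}t_\ell^{-1/\sigma}\le1$ by (9). Comparing points through the endpoints of their intervals gives the global Hölder bound.

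Finally, the argument of $\psi$ is uniform on $[0,1]$ conditionally on $\xi$ lying in the intervals of any one stage. The same holds conditionally on $\xi$ lying in none of them. So the first coordinate has the required law.

If $\theta$ passes stage $\ell$, then for some $i$ we have $|c-c^{(i)}|\lesssim2^{-k}$ and $|\lambda-\lambda^{(i)}|\le2^{p-k}$. Along the arc traced on $I_{\ell,i}$ we have $|u-c^{(i)}|\lesssim2^{-p}$. So, for a constant $C_2$,
$$|T_\theta(u)-T_{\theta^{(i)}}(u)|\le\frac\pi u\Big(|c-c^{(i)}|+|u-c^{(i)}|\,|\lambda-\lambda^{(i)}|\Big)\le C_22^{-k}.\tag{11}$$

**The distribution.** Apply Lemma A.1 to $\Gamma$. Since $\epsilon_n\to0$ and $\epsilon_{n+1}\ge\epsilon_n/2$, we can choose $n_\ell$ with
$$C_22^{-k_\ell}\le\epsilon_{n_\ell}\le2C_22^{-k_\ell}.$$
For large $C_1$, all these values are at most $\tau/8$. Let $A_\ell$ be the preimage under $z$ of the union of the middle halves of the intervals $I_{\ell,i}$. For every stage, add to $\bar\eta_0$ the bumps in (8) with $A=A_\ell$ and $n=n_\ell$. Write $h_\ell$ for their scale.

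Bumps of different stages have disjoint supports. To see this, let $x\in A_\ell$ and $x'\in A_{\ell'}$ with $\ell'>\ell$. Then $|z(x)-z(x')|\ge t_\ell/4$. If $\|x-x'\|\le4h_\ell$, then (5) and (9) would give
$$|z(x)-z(x')|\lesssim2^{-\sigma k_\ell}\le2^{1-C_1}t_\ell,$$
which is impossible for large $C_1$.

The sum of all bumps converges in $C^{\lceil\beta\rceil-1}$ and, by disjointness, has Hölder norm $\lesssim1$. So every infinite sign sequence $\omega$ defines a distribution $\mathbb P_\omega\in\mathcal P$.

**The regret.** Take the signs independent and fair. Fix a rational $\alpha$ and a trade-off $\theta$ that passes all stages with $\alpha_\ell=\alpha$. At each such stage, (11) gives
$$\mathbb P_X\big(x\in A_\ell:|g_\theta(x)|\le\epsilon_{n_\ell}\big)\ge t_\ell/2.$$
Apply Lemma A.2 conditionally on the signs of the other stages. We obtain
$$r_{n_\ell}(\theta)\gtrsim\epsilon_{n_\ell}t_\ell Z_\ell=\epsilon_{n_\ell}^{1+\alpha+o(1)}Z_\ell,$$
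where $Z_\ell\in[0,1]$ has conditional mean at least $1/4$. In particular, $Z_\ell\ge1/8$ with conditional probability at least $1/8$.

Consider the event that $Z_\ell\ge1/8$ at infinitely many of these stages. By the reverse Fatou lemma, its conditional probability given any finite number of stages is at least $1/8$. By Lévy's zero–one law, it has probability one. Thus $\theta\in E_\alpha$ almost surely.

By Fubini's theorem, almost every $\omega$ has $\nu_\alpha(E_\alpha)=1$ for all rational $\alpha\in(0,1)$. Fix such an $\omega$. Lemma B.2 gives $\dim_HE_\alpha\ge D(\alpha)$ for these $\alpha$. The remaining values follow because $E_\alpha$ increases with $\alpha$ and $D$ is continuous. ∎

### B.3 The condition $d>\beta$

Suppose $d<\beta$, so that $\beta>1$. Call $(\lambda,c)$ *critical* if $\gamma_\lambda(x)=c$ and $\nabla\gamma_\lambda(x)=0$ for some $x\in[0,1]^d$. At any other trade-off, compactness and the implicit function theorem give $M_\theta(\rho)=O(\rho)$. So for the plug-in algorithm and $\alpha<1$, every point of $E_\alpha$ is critical.

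We use the quantitative Sard theorem of Yomdin (1983). If $g$ has Hölder norm of order $\beta>1$ at most $C$, then $\{g(x):x\in[0,1]^d,\ \|\nabla g(x)\|\le C\rho\}$ is covered by $O_{C,d,\beta}(\rho^{-d/\beta})$ intervals of length $\rho$.

Apply this to $\gamma_\lambda$ for $\lambda$ in a $\rho$-grid. Both $\gamma_\lambda$ and its gradient are Lipschitz in $\lambda$, so $O(\rho^{-1-d/\beta})$ squares of side $\rho$ cover the critical trade-offs. Thus $\dim_HE_\alpha\le1+d/\beta$, which is less than $D(\alpha)$ for $\alpha$ close to one.

## C. Non-Asymptotic Analysis

### C.1 Proof of Theorem 3.5

Lemma 3.1 and (4) give
$$\int r_n\,d\nu\lesssim\epsilon_n\sum_{j\ge0}4^{-j}K_\nu(\epsilon_n)\lesssim\epsilon_nK_\nu(\epsilon_n).$$

For the lower bound write $\epsilon=\epsilon_n$. Choose a Borel function $v:J\to J$ that attains at least half of the supremum defining $K^J_\nu(\epsilon)$. Let $\mu$ be the law of $(\xi,v(\psi(\xi)))$ on $[0,1]\times J$.

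Let $H=(H_1,H_2):[0,1]\to[0,1]\times J$ be the rescaled Hilbert curve. It is onto and $1/2$-Hölder, and it maps the uniform law to the uniform law. The section $y\mapsto\min H^{-1}(y)$ is Borel. Let $\tilde\mu$ be the image of $\mu$ under this section.

The quantile function $G$ of $(\tilde\mu+\mathrm{Leb})/2$ is 2-Lipschitz. So $H\circ G$ is $1/2$-Hölder, with a constant independent of $\mu$. The law of $H(G(\xi))$ is the equal mixture of $\mu$ and the uniform law, and both have a uniform first marginal. Hence
$$\Gamma=(\psi\circ H_1\circ G,\ H_2\circ G)$$
is a 2-curve.

Since $d>2\beta$, Lemma A.1 applies with $\sigma=2$. Apply Lemma A.2 with $A=\chi$, and average over $\omega$ and $\theta$:
$$\begin{aligned}\sup_{\mathbb P\in\mathcal P}\int r_n\,d\nu&\gtrsim\epsilon\,\mathbb E_X\,\nu\big(V_\epsilon(\eta,\bar\eta_0)\big)\\&\ge\frac\epsilon2\,\mathbb E_\xi\,\nu\big(V_\epsilon(\psi(\xi),v(\psi(\xi)))\big)\gtrsim\epsilon K^J_\nu(\epsilon).\end{aligned}$$

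Finally, if $T_\theta(J)\subset J$, moving $v$ to the nearest point of $J$ does not increase $|T_\theta(u)-v|$. When this holds $\nu$-almost everywhere, $K^J_\nu=K_\nu$. ∎

### C.2 Proof of Corollary 3.6

Put $w=u(v-1/2)/\pi$. Then
$$T_\theta(u)-v=\frac{\pi}{\lambda u}(u-c-\lambda w).$$
Changing $\epsilon$ by a constant factor changes each claimed rate by at most a constant factor. So we may work with the strips
$$|u-c-\lambda w|\le\epsilon.$$
Upper bounds must hold for all $w$. For lower bounds we use only $|w|\le w_0=\tau/4$, which ensures $v\in J$. We show that both $K_\nu(\epsilon)$ and $K^J_\nu(\epsilon)$ have the order of the table entry divided by $\epsilon$.

**(a)** For $|u-1/2|\le w_0$, the strip with $w=u-1/2$ has mass one.

**(b)** Put $y=|u-1/2|$. If $y\ge2\epsilon$, a nonempty strip has $|w|\ge y/4$, and hence mass at most $8\epsilon/y$. The choice $w=u-1/2$ gives mass $\min\{1,\epsilon/y\}$. Integrating in $u$ gives order $\epsilon\log(1/\epsilon)$.

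**(c)** Along the sweep, $u-c-\lambda w$ is a quadratic in $\lambda$ with leading coefficient $-1$. So every strip has mass $O(\sqrt\epsilon)$. For $u$ in a fixed small neighbourhood of $1/2$, put $\lambda_*=\sqrt{11/4-u}$ and $w=3-2\lambda_*$. The quadratic becomes $-(\lambda-\lambda_*)^2$, and the strip has mass $\gtrsim\sqrt\epsilon$.

**(d)** For each $\lambda$, a strip contains an interval of values $c$ of length at most $2\epsilon$. The choice $w=0$ attains this order for $u\in[1/4,3/4]$.

**(e), upper bound.** Put $x=mu$ and $\delta=m\epsilon$. The grid has $\asymp m^2$ points. The number in a strip is at most
$$N=\#\{(i,j)\in\mathbb Z^2:\ m\le i\le2m,\ |x-j-iw|\le\delta\}.$$
If $\delta\ge1/4$, then $N\lesssim m\delta$. So assume $\delta<1/4$, in which case each $i$ occurs at most once. The points lie in a parallelogram of area $2m\delta$. If they are not collinear, Pick's theorem gives $N\le4m\delta+2$.

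Suppose they are collinear and $N\ge2$. Let $q$ be the reduced denominator of the slope of their line. Their abscissae span at least $(N-1)q$, so $(N-1)q\le m$. The line meets $\{i=0\}$ at some $x'\in q^{-1}\mathbb Z$. It is within $\delta$ of the line $j=x-iw$ at both extreme points, so extrapolation gives
$$|x-x'|\le\delta+\frac{4m\delta}{(N-1)q}\le\frac{5m\delta}{(N-1)q}.$$

Thus, if some strip has $N-1\ge t\ge1$ in the collinear case, then $qx$ is within $5m\delta/t$ of an integer for some $q\le m/t$. The set of such $u\in[0,1]$ has measure at most $10m^2\delta/t^2$. Integrating this tail bound and combining the cases gives
$$\int_J\sup_wN\,du\lesssim1+m\sqrt\delta+m\delta.$$
Dividing by $m^2$ gives $m^{-2}+\sqrt{\epsilon/m}+\epsilon$.

**(e), lower bound.** One grid point gives the term $m^{-2}$, as in (a). Every grid point lies in the strip for a set of $(u,w)\in J\times[-w_0,w_0]$ of area $\gtrsim\epsilon$. Averaging over $w$ gives the term $\epsilon$.

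For the middle term put $Q=\lceil2\delta^{-1/2}\rceil$. We may assume $Q_0\le Q\le m$ for a large constant $Q_0$. Otherwise $\sqrt{\epsilon/m}=\sqrt\delta/m$ is at most a constant times one of the other two terms.

By Dirichlet's approximation theorem, there are integers $b$ and $1\le q\le Q$ with $|qx-b|\le1/Q$. The $x$ for which this is possible with $q\le Q/4$ occupy at most half of each unit interval. So for a set of $u\in[3/8,5/8]$ of measure $\gtrsim1$, we have $Q/4<q\le Q$ and
$$|x-b/q|\le4/Q^2\le\delta.$$

Take $w=1/q\le w_0$. For each $i\in[m,2m]$ with $i\equiv b\pmod q$, the integer $j=(b-i)/q$ satisfies $|x-j-iw|\le\delta$. Also $|j/m-u|\le2w_0+\epsilon\le1/8$, so $(i/m,j/m)$ belongs to the grid. There are at least $\lfloor m/q\rfloor\gtrsim m\sqrt\delta$ such points. This gives the term $\sqrt{\epsilon/m}$. ∎

**Random sweeps.** Draw $M\ge2$ independent uniform points from $\Theta_0$, and let $\nu$ be their empirical measure. Strips have finite VC dimension. By the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-1/M$ every strip has $\nu$-mass at most twice its uniform mass plus $O(\log M/M)$. On this event, (d) and Theorem 3.5 give
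$$\mathfrak M_n(\nu)\lesssim\epsilon_n^2+\epsilon_n\log M/M.$$

## D. Fairness under Differential Privacy

The two lemmas in this section use standard arguments. We include them to cover every $\beta>0$ and every $\epsilon_p\in(0,\infty]$, and they complete the proof of Theorem 4.1.

### D.1 The estimators

Let $\epsilon=\epsilon_n\le1$ and $h=\epsilon^{1/\beta}$. By (3),
$$nh^d\ge\epsilon^{-2},\qquad nh^d\epsilon_p\ge\epsilon^{-1}.\tag{12}$$

Cover $[0,1]^d$ by a grid of cubes $Q$ with side $h$ and centres $x_Q$. Let $\phi_Q(x)$ be the vector of monomials of degree less than $\beta$ in $(x-x_Q)/h$, set to zero outside the tripled cube $3Q$. Define
$$\Sigma_Q=\sum_{i:y_i=1}\phi_Q(x_i)\phi_Q(x_i)^\top,\qquad b_Q=\sum_{i:y_i=1}\mathbb I\{\bar y_i=1\}\,\phi_Q(x_i).$$

Changing one $\bar y_i$ changes $(b_Q)_Q$ by at most a constant $C_3$ in $\ell_1$ norm. Obtain $\tilde b_Q$ by adding independent Laplace noise of scale $C_3/\epsilon_p$ to every coordinate, with no noise if $\epsilon_p=\infty$. For $x\in Q$, let $\hat{\bar\eta}(x)$ be $\phi_Q(x)^\top\Sigma_Q^{+}\tilde b_Q$ clipped to $[0,1]$, where $\Sigma_Q^+$ is the pseudoinverse.

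Define $\hat\eta$ in the same way, using all the points, responses $\mathbb I\{y_i=1\}$ and no noise. Let $\hat\pi$ be the sample frequency of $Y=1$, clipped to $J$. The sensitive attributes enter only through the Laplace mechanism, so the entire output is $\epsilon_p$-private.

**Lemma D.1** *For $\mathbb P\in\mathcal P$ and $x\in\chi$, the errors of $\hat\pi$, $\hat\eta(x)$ and $\hat{\bar\eta}(x)$ each have fourth moment $\lesssim\epsilon^4$.*

*Proof.* For $\hat\pi$ the fourth moment is $O(n^{-2})$. We treat $\hat{\bar\eta}$, and the same argument covers $\hat\eta$.

Let $x\in Q\cap\chi$. The set $\chi\cap3Q$ has volume $\gtrsim h^d$, and on it $\eta$ times the density of $X$ is at least $\tau/L$. By compactness, the volume of $\{|P|\le t\}\cap[-3/2,3/2]^d$ tends to zero with $t$, uniformly over polynomials $P$ of degree less than $\beta$ with unit coefficient vector. So the least eigenvalue of $\mathbb E\Sigma_Q$ is $\gtrsim nh^d$.

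By Bernstein's inequality and (12), two things hold outside an event of probability $\lesssim\epsilon^4$. The least eigenvalue of $\Sigma_Q$ is $\gtrsim nh^d$, and $3Q$ contains $\lesssim nh^d$ sample points. On the exceptional event the error is at most one.

Condition on values of $(x_i,y_i)_i$ outside that event. The weights $\phi_Q(x)^\top\Sigma_Q^{-1}\phi_Q(x_i)$ reproduce polynomials of degree less than $\beta$. Each is $O(1/(nh^d))$, and $O(nh^d)$ of them are nonzero. The error before clipping is therefore the sum of

- a Taylor bias of size $O(h^\beta)$,
- a centred sub-Gaussian term with variance proxy $O(1/(nh^d))$, and
- a bounded number of Laplace terms of scale $O(1/(nh^d\epsilon_p))$.

By (12), each has fourth moment $\lesssim\epsilon^4$. ∎

### D.2 The testing bound

**Lemma D.2** *In section A.3, let $\omega$ and $\omega'$ differ in one sign, and let $\hat f_\theta$ be $\epsilon_p$-private. If $\kappa$ is a small enough constant, the laws of $\hat f_\theta$ under $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ have total variation distance at most $1/2$.*

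*Proof.* The two distributions have the same law of $(X,Y)$. Their functions $\bar\eta$ differ by at most $8\epsilon$, on one ball of mass $\lesssim h^d$, where both lie in $[\tau/2,1-\tau/2]$.

If the first term in (3) is the larger, the two samples have Kullback–Leibler divergence $\lesssim nh^d\epsilon^2=\kappa^d$. Pinsker's inequality gives the claim.

Otherwise we use the coupling method of Acharya et al. (2021). Couple the samples so that they share all $(x_i,y_i)$ and differ in an expected number $\lesssim nh^d\epsilon$ of attributes. Changing one attribute moves the output law by at most $1-e^{-\epsilon_p}\le\epsilon_p$ in total variation. So the total distance is $\lesssim nh^d\epsilon\,\epsilon_p=\kappa^d$.

In both cases the implied constants do not depend on $\kappa$, so a small $\kappa$ suffices. ∎
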